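# Optimal Evaluation Exponents for Convex Constrained Monotone Equations with Low-Dimensional Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the equation $F(x)=0$, $x\in\Omega$, where $F=H+\Phi$ and both terms are monotone and $L$-Lipschitz on $\mathbb R^n$. The mapping $H$ and the closed convex set $\Omega$ are known, while $\Phi$ is a black box that acts separately on blocks of at most $d$ variables. Let $K=LD/\epsilon$, where $D$ bounds the initial distance to a solution and $\epsilon$ is the residual tolerance. We give a deterministic derivative-free method that needs $O_d(K^{(d-1)/(d+1)}\log^4(nK))$ evaluations if $\Omega=\mathbb R^n$, and $O_d(K^{2(d-1)/(d+1)}\log^4(nK))$ evaluations for general $\Omega$. For each fixed $d\ge2$ and $n\ge K^{12}$, we prove that neither worst-case exponent can be lowered, even for randomized methods and affine $H$. Only evaluations are counted, and the convex subproblems of the method are assumed to be solved exactly.

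**Keywords :** nonlinear monotone equations; derivative-free method; partial separability; evaluation complexity

**2020 Mathematics Subject Classification :** 65H10; 47H05; 90C56; 90C60

## 1 Introduction

We are concerned with the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

in which $\Omega\subset\mathbb R^n$ is closed and convex, and $F$ is Lipschitz continuous with $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$. A point $x\in\Omega$ with $\|F(x)\|\le\epsilon$ is called an *$\epsilon$-solution*. Large systems of this kind often have the form

$$F(x)=H(x)+\Phi(x),\qquad \Phi(x)=(\Phi_i(x_i))_i,\qquad x_i\in\mathbb R^{d_i},\quad d_i\le d, \tag{1.2}$$

where $H$ is a known coupling and $d$ is small. Examples are networks of nonlinear resistive devices and discretized reaction–diffusion systems with $d$ species and monotone reaction terms. Throughout, $K=LD/\epsilon$, where $L$ is a Lipschitz constant of $H$ and $\Phi$, and $D$ bounds the initial distance to a solution.

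Many derivative-free methods for (1.1) descend from the hyperplane projection of Solodov and Svaiter [18]. Wang et al. [19] treated convex constraints, and Yu et al. [21] used spectral directions. Awwal et al. [3], whose paper is our starting point, combined two spectral parameters and compared methods by, among other measures, their numbers of evaluations. Hamiss et al. [9] is a recent contribution. With a fixed step of order $1/L$, each projection step decreases the squared distance to a solution by a constant multiple of $\|F(x)\|^2/L^2$, which gives $O(K^2)$ evaluations. For $\Omega=\mathbb R^n$, Yoon and Ryu [20] obtained $O(K)$, and Cai et al. [5] extended this to inclusions. Without structure, the order $K$ is optimal [15, 20]. Cutting-plane methods [1, 14] depend logarithmically on the accuracy but polynomially on $n$.

These bounds make no use of (1.2). Yet seven of the eight test problems in [3] are affine maps plus componentwise nonlinearities. Similar structure has long been exploited in minimization. Griewank and Toint [8] updated a separate model for each element function, and Hochbaum and Shanthikumar [10] used scaling for separable convex objectives. The closest work to ours is that of Dong et al. [6], who minimize sums of low-dimensional convex functions with a nearly linear total number of element queries. Their queries are sequential, so the resulting bound on evaluations of the whole mapping still grows linearly with the number of elements.

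This paper determines the power of $K$ that is needed when both terms in (1.2) are monotone. Put

$$\vartheta=\frac{d-1}{d+1}.$$

Up to a factor $O_d(\log^4(nK))$, we show that $K^{\vartheta}$ evaluations suffice without constraints and $K^{2\vartheta}$ suffice with them (Theorem 3.4). The coupling $H$ need not be sparse, banded or linear, and the elements may overlap if they can be evaluated separately (Corollary 3.5).

For $d\ge2$ and $n\ge K^{12}$, both exponents are optimal, the second on a specially constructed polytope (Theorem 4.5). Thus scalar nonlinearities cost polylogarithmically many evaluations, whereas planar ones already have exponents $1/3$ and $2/3$. A weaker polynomial lower bound holds even when $H$ is affine with at most four nonzero entries per row (Corollary 4.6). To our knowledge, both the upper and the lower bounds are new for every $d\ge2$.

Section 2 presents the method and Section 3 analyzes it. Section 4 constructs the problems that give the lower bounds.

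## 2 Motivation and proposed method

The norm $\|\cdot\|$ is Euclidean, and $P_\Omega$ is the projection onto $\Omega$. Our assumptions are the following.

**(Ai).** $F$ has the form (1.2), and $H$ and $\Phi$ are monotone and $L$-Lipschitz on $\mathbb R^n$.

**(Aii).** A point $x_0\in\Omega$ is given, (1.1) has a solution $x^*$ with $\|x^*-x_0\|\le D$, and $K\ge2$.

A method knows everything except the maps $\Phi_i$. An *evaluation* returns $\Phi(x)$, or equivalently $F(x)$, at any chosen $x\in\mathbb R^n$.

The method solves the auxiliary inclusion

$$0\in T(x)+\mu x+\Phi(x). \tag{2.1}$$

Here $T$ is a known maximal monotone operator, $0<\mu\le1$, $\Phi$ is as in (Ai) with $L=1$, and some $p^0\in T(0)$ satisfies $\|p^0+\Phi(0)\|\le2$. We denote the unique solution by $x_\mu$.

We first recall the convex function that Fitzpatrick [7] associated with a set $S$ of pairs:

$$f_S(x,g)=\sup_{(y,v)\in S}\{\langle x,v\rangle+\langle y,g\rangle-\langle y,v\rangle\}=\langle x,g\rangle-\inf_{(y,v)\in S}\langle x-y,g-v\rangle .$$

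For the graph of $T$ one has $f_T(x,g)\ge\langle x,g\rangle$, with equality on the graph. Let $f_i$ be the function associated with the pairs $(y,\Phi_i(y))$ evaluated so far. It increases as data are added, and monotonicity gives

$$f_i(y,\Phi_i(y))\le\langle y,\Phi_i(y)\rangle\qquad\text{for all }y\in\mathbb R^{d_i}. \tag{2.2}$$

Define the convex functions

$$\Theta_0(x,g)=f_T(x,-g-\mu x)+\mu\|x\|^2,\qquad \Theta(x,g)=\Theta_0(x,g)+\sum_i f_i(x_i,g_i).$$

Then $\Theta_0(x,g)\ge-\langle x,g\rangle$ and $\Theta(x_\mu,\Phi(x_\mu))\le0$. A lower bound on $\Theta$ yields an accuracy certificate in the spirit of [14].

**Lemma 2.1.** *Suppose $\inf\Theta\ge-\eta$. Then the data determine $c,s\in\mathbb R^n$ and numbers $\eta_i\ge0$ with $\sum_i\eta_i\le\eta$, such that the functions $a_i(x_i,g_i)=\langle x_i,s_i\rangle+\langle c_i,g_i\rangle-\langle c_i,s_i\rangle-\eta_i$ have the following properties.*

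*(a) $a_i\le f_i$, and $\langle\Phi_i(y)-s_i,y-c_i\rangle\ge-\eta_i$ for all $y$.*

*(b) If $t_i\ge a_i(x_i,g_i)$ for all $i$ and $\Theta_0(x,g)+\sum_it_i\le0$, then $\|x-c\|\le2\sqrt{\eta/\mu}$ and $\sum_i(t_i-a_i(x_i,g_i))\le\eta$.*

*In particular, $\|x_\mu-c\|\le2\sqrt{\eta/\mu}$.*

*Proof.* Apart from the term containing $f_T$, the summands of $\Theta$ are finite everywhere. By [17, Theorem 16.4], the summands have affine minorants whose sum is the constant $\inf\Theta$. The map $(x,g)\mapsto(x,-g-\mu x)$ is invertible, so the first minorant comes from a minorant of $f_T$. Write the latter as

$$a_0(x,v)=\langle x,p\rangle+\langle c,v\rangle-\langle c,p\rangle-\eta_0 .$$

The coefficient of $g$ in the sum vanishes. Hence the minorant of $f_i$ has the form $a_i$, with the same $c$.

Now (2.2) gives (a), and the choice $y=c_i$ gives $\eta_i\ge0$. Similarly, $\langle y-c,v-p\rangle\ge-\eta_0$ on the graph of $T$, so $f_T(c,p)\ge\langle c,p\rangle$ gives $\eta_0\ge0$. With $r=p+s+\mu c$, we have

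$$a_0(x,-g-\mu x)+\mu\|x\|^2+\sum_ia_i(x_i,g_i)=\mu\Big\|x-c+\frac r{2\mu}\Big\|^2-\Big(\frac{\|r\|^2}{4\mu}+\eta_0+\sum_i\eta_i\Big).$$

The left side is at least $-\eta$ everywhere, so the last bracket is at most $\eta$. Under the hypotheses of (b), it follows that

$$\sum_i(t_i-a_i)+\mu\|x-c+r/(2\mu)\|^2\le\eta .$$

Since $\|r\|/(2\mu)\le\sqrt{\eta/\mu}$, this proves (b). $\square$

Given such a certificate, put $R=2\sqrt{\eta/\mu}$. We pass to *local coordinates* by replacing $\Phi$ with $(\Phi(c+R\,\cdot)-s)/R$ and $T$ with $(T(c+R\,\cdot)+s+\mu c)/R$. By the second formula for $f_S$, this divides $\Theta$, $\eta$ and the $\eta_i$ by $R^2$. In these coordinates $c=s=0$, $\eta=\mu/4$, and Lemma 2.1 reads

$$f_i\ge-\eta_i,\qquad\langle\Phi_i(y),y\rangle\ge-\eta_i, \tag{2.3}$$

$$t_i\ge-\eta_i\ \ \forall i,\quad\Theta_0(x,g)+\sum_it_i\le0\quad\Longrightarrow\quad\|x\|\le1,\quad\sum_i(t_i+\eta_i)\le\eta. \tag{2.4}$$

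Next, we recall the entropic barrier [4]. For a convex body $E\subset[-6,6]^{l}$, let $\varphi_E$ be the convex conjugate of

$$\zeta\mapsto\log\Big(12^{-l}\int_Ee^{\langle\zeta,w\rangle}dw\Big).$$

It is nonnegative, and it increases when $E$ shrinks. It is finite exactly on the interior of $E$ and is differentiable there. If $E$ contains the ball of radius $\rho\le1$ around $w$, Jensen's inequality gives $\varphi_E(w)=O_l(\log(2/\rho))$.

An interior point $w$ is the mean of the density on $E$ proportional to $e^{\langle\nabla\varphi_E(w),\cdot\rangle}$. Every half-space containing the mean of a log-concave density has mass at least $1/e$ [12]. Hence, if a convex body $E'\subset E$ does not contain $w$, then

$$\varphi_{E'}(w')\ge\varphi_E(w)+\langle\nabla\varphi_E(w),w'-w\rangle+\tfrac13\qquad\text{for all }w'. \tag{2.5}$$

In the algorithm, $w_i=(x_i,g_i,t_i)$ and $C_d$ is a sufficiently large constant depending only on $d$.

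**Algorithm 1**

**Step 0.** Given $\xi\in(0,\mu]$, set $\nu=\lceil\mu^{-1/(d+1)}\rceil$, $\Lambda=\lceil C_d\log(2n/\xi)\rceil$ and $R=2/\mu$. Evaluate $\Phi(0)$.

**Step 1.** Apply Lemma 2.1 with $\eta=\mu R^2/4$. If $R\le\xi$, return $c$. Otherwise pass to local coordinates.

**Step 2.** Let $\rho$ run through $1,\frac89,(\frac89)^2,\dots$, down to the first value $\rho_*$ with $n\rho_*^2\le\eta/64$. For each $\rho$, and in all blocks simultaneously, evaluate $\Phi_i$ at the *mesh points* $y\in(\rho/\nu)\mathbb Z^{d_i}$ with $\|y\|_\infty=\rho$. Set $k=1$ and $\beta_{i,1}=1/n$.

**Step 3.** If $\inf\Theta\ge-\eta/2$, return to the original coordinates, divide $R$ by $\sqrt2$, and go to Step 1.

**Step 4.** Let $E_i=\operatorname{epi}f_i\cap[-6,6]^{2d_i+1}$. Compute a minimizer $w^k=(x^k,g^k,t^k)$ of

$$J_k(w)=\|x\|^2+\frac1{3\Lambda^3}\sum_i\beta_{i,k}\,\varphi_{E_i}(w_i)\quad\text{over}\quad\mathcal C=\Big\{w:\Theta_0(x,g)+\sum_it_i\le-\frac\eta4\Big\}.$$

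**Step 5.** Evaluate $\Phi(x^k)$ and set $\beta_{i,k+1}=\max\{\beta_{i,k},\|x_i^k\|^2\}$. Increase $k$ by one and go to Step 3.

**Remark 2.2.** *After Step 0 we have $\Theta\ge\langle x,p^0+\Phi(0)\rangle+\mu\|x\|^2\ge-1/\mu$. Together with the test in Step 3, this shows that Lemma 2.1 applies at every visit to Step 1. The work between two visits is called a stage.*

**Remark 2.3.** *Step 4 is a level step in the sense of [11], and blockwise cuts through the means of exponential densities appear in [6]. The new ingredients are the mesh and the weights. The mesh is fine in only $d-1$ directions, yet it forces every evaluation to cut off a definite total weight of blocks.*

## 3 Convergence Analysis

The three lemmas below concern one stage, in local coordinates.

**Lemma 3.1.** *Whenever Step 4 is reached, there is $w^\circ\in\mathcal C$ with $\|x^\circ\|\le1$ and $\varphi_{E_i}(w_i^\circ)\le\Lambda$ for all $i$. Consequently $w^k$ exists, $w_i^k$ is interior to $E_i$, and $\|x^k\|\le1$.*

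*Proof.* Choose $(x^\circ,g^\circ)$ with $\Theta(x^\circ,g^\circ)<-\eta/2$, and set $t_i^\circ=f_i(x_i^\circ,g_i^\circ)+\eta/(4n)$. Then $w^\circ\in\mathcal C$. By (2.3) and (2.4), $\|x^\circ\|\le1$ and $|t_i^\circ|\le\eta\le1/4$.

Taking $y=-\Phi_i(0)/2$ in (2.3) gives $\|\Phi_i(0)\|^2\le4\eta_i\le1$. Each signed coordinate vector $y$ is a mesh point, so

$$\langle y,g_i^\circ\rangle\le t_i^\circ+\langle y-x_i^\circ,\Phi_i(y)\rangle\le5 .$$

In the original coordinates, every point evaluated so far lies blockwise within $O_d(1/\mu)$ of $x_\mu$. Since $R>\xi$, the function $f_i$ is $O_d(\xi^{-2})$-Lipschitz in local coordinates. Thus $E_i$ contains a ball of radius $c_d\xi^3/n$ around $w_i^\circ$, for some $c_d>0$. This proves the bound on $\varphi_{E_i}$.

The remaining claims follow from lower semicontinuity, compactness and (2.4). $\square$

Let $I_k=\{i:t_i^k<\langle x_i^k,g_i^k\rangle\}$. After Step 5 we have $f_i(x_i^k,g_i^k)\ge\langle x_i^k,g_i^k\rangle$. Therefore the evaluation removes $w_i^k$ from $E_i$ for every $i\in I_k$.

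**Lemma 3.2.** *At every iteration, $\displaystyle\sum_{i\in I_k}\|x_i^k\|^2\ge\frac{\nu^2\mu}{64d}$.*

*Proof.* We omit the index $k$. For each $i$ there are $\alpha\in[8/9,1]$ and a random mesh point $y$ such that

$$\mathbb Ey=\alpha x_i,\qquad\mathbb E\|y-\alpha x_i\|^2\le\alpha^2\big(d\nu^{-2}\|x_i\|^2+d_i\rho_*^2\big). \tag{3.1}$$

Indeed, if $\|x_i\|_\infty\ge\rho_*$, take the largest mesh radius $\rho\le\|x_i\|_\infty$ and put $\alpha=\rho/\|x_i\|_\infty$. Then round each coordinate of $\alpha x_i$, without bias, to a neighbouring multiple of $\rho/\nu$. If $\|x_i\|_\infty<\rho_*$, take $\alpha=1$ and round to the vertices of $[-\rho_*,\rho_*]^{d_i}$.

Put $P=\mathbb E\langle y,\Phi_i(y)\rangle$ and $\Gamma=\mathbb E\langle y-\alpha x_i,\Phi_i(y)\rangle$. By (2.3), $P\ge-\eta_i$. Subtracting $\Phi_i(\alpha x_i)$ inside $\Gamma$ shows that $\Gamma\le\mathbb E\|y-\alpha x_i\|^2$. Since $t_i\ge f_i(x_i,g_i)$, averaging the affine functions that define $f_i$ gives

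$$t_i\ge\frac{P-\Gamma}{\alpha}+\alpha\langle x_i,g_i\rangle-P .$$

With $a=1/\alpha-1\in[0,1/8]$, this implies

$$\langle x_i,g_i\rangle-t_i\le a(t_i+\eta_i)+a^2\eta_i+\Gamma/\alpha^2 .$$

On the other hand, $w\in\mathcal C$ and $\Theta_0\ge-\langle x,g\rangle$ give $\sum_i(\langle x_i,g_i\rangle-t_i)\ge\eta/4$. Summing over $I$ and using (2.4) and (3.1), we obtain

$$\frac\eta4\le\frac\eta8+\frac\eta{64}+\frac\eta{64}+\frac d{\nu^2}\sum_{i\in I}\|x_i\|^2 .$$

The claim follows because $\eta=\mu/4$. $\square$

**Lemma 3.3.** *A stage executes Step 5 at most $1+1344\,d\Lambda^3/(\nu^2\mu)$ times.*

*Proof.* Put $V_k=J_k(w^k)$, $W_k=\sum_i\beta_{i,k}$, $V_0=0$ and $x^0=0$. The set $\mathcal C$ is fixed during the stage, and $J_k$ increases with $k$. The optimality condition $\langle\nabla J_k(w^k),w-w^k\rangle\ge0$ for $w\in\mathcal C$, together with (2.5), gives

$$V_l-V_k\ge\|x^l-x^k\|^2\quad(l>k\ge0),\qquad V_{k+1}-V_k\ge\frac1{9\Lambda^3}\sum_{i\in I_k}\beta_{i,k}\quad(k\ge1). \tag{3.2}$$

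We bound the weights by the dyadic argument of Rademacher and Menshov. Let $l\le k<2^\Lambda$. The interval $[0,l]$ splits into at most $\Lambda$ dyadic intervals, so

$$\max_{l\le k}\|x_i^l\|^2\le\Lambda\sum_{[a,b]}\|x_i^b-x_i^a\|^2,$$

where the sum runs over all dyadic intervals in $[0,k]$ with integer endpoints. Now sum over $i$. By (3.2), the intervals of any one length contribute at most $V_k$ to the inner sum. Hence $W_{k+1}\le1+\Lambda^2V_k$.

Lemma 3.1 gives $V_k\le1+W_k/(3\Lambda^2)$, and $W_1\le1$. By induction, $V_k\le2$ and $W_{k+1}\le3\Lambda^2$ for $k<2^\Lambda$.

Suppose that $w^{l+1}$ is computed, with $l+1<2^\Lambda$. Since $\|x_i^k\|^2\le\beta_{i,k+1}$, Lemma 3.2 and (3.2) yield

$$l\,\frac{\nu^2\mu}{64d}\le\sum_{k=1}^l\Big(\sum_{i\in I_k}\beta_{i,k}+W_{k+1}-W_k\Big)\le18\Lambda^3+3\Lambda^2\le21\Lambda^3 .$$

For large $C_d$ we have $2^\Lambda>1344\,d\Lambda^3/\mu+3$. Thus the stage ends before the restriction on $l$ becomes active. $\square$

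The mesh costs $O_d(\nu^{d-1}\Lambda)$ evaluations per stage, and there are $O(\Lambda)$ stages. Both $\nu^{d-1}$ and $1/(\nu^2\mu)$ are $O_d(\mu^{-\vartheta})$. Therefore Algorithm 1 returns a point $c$ with

$$\|c-x_\mu\|\le\xi\quad\text{after}\quad O_d\big(\mu^{-\vartheta}\log^4(2n/\xi)\big)\text{ evaluations.} \tag{3.3}$$

**Theorem 3.4.** *Let (Ai) and (Aii) hold. A deterministic method finds an $\epsilon$-solution of (1.1) with $O_d(K^{2\vartheta}\log^4(nK))$ evaluations. If $\Omega=\mathbb R^n$, then $O_d(K^{\vartheta}\log^4(nK))$ evaluations suffice.*

*Proof.* Normalize so that $x_0=0$, $L=D=1$ and $\epsilon=1/K$. Let $\psi=\frac\epsilon4\operatorname{dist}(\cdot,\Omega)$ and $T=H+\partial\psi$. The vector $p^0=H(0)$ meets the requirement following (2.1). Take $\mu=\epsilon/8$ if $\Omega=\mathbb R^n$, and $\mu=\epsilon^2/8$ otherwise.

There is $v\in\partial\psi(x_\mu)$ with $F(x_\mu)+v+\mu x_\mu=0$, and $\|v\|\le\epsilon/4$. By convexity and monotonicity,

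$$0\le\psi(x_\mu)\le\langle v,x_\mu-x^*\rangle\le\mu\langle x_\mu,x^*-x_\mu\rangle\le\mu/4 .$$

Hence $\|x_\mu\|\le1$ and $\|F(x_\mu)\|\le3\epsilon/8$. In both cases, $\operatorname{dist}(x_\mu,\Omega)\le\epsilon/8$.

Apply (3.3) with $\xi=\mu$. Then $\|P_\Omega(c)-x_\mu\|\le\epsilon/4$. As $F$ is $2$-Lipschitz, $P_\Omega(c)$ is an $\epsilon$-solution. $\square$

**Corollary 3.5.** *The same bounds hold for $F(x)=H(x)+B^{\top}\Phi(Bx)$, where $B$ is a known matrix with $n$ rows and $\|B\|\le1$. Here $H$ is a known monotone $L$-Lipschitz map, $\Phi$ is as in (Ai), (Aii) holds, and one counts evaluations of $\Phi$ at arbitrary points.*

*Proof.* With $\psi$ and $\mu$ as above, let $S=H+\partial\psi+\mu I$. Then $S^{-1}$ is monotone and $1/\mu$-Lipschitz. The known operator $U=(BS^{-1}B^\top)^{-1}$ is maximal monotone, and it is $\mu$-strongly monotone because $\|B\|\le1$. The zero of $U+\Phi$ is $Bx_\mu$.

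Put $u^0=BS^{-1}(-B^\top\Phi(0))$. Since $S^{-1}(H(0))=0$, we have $\|u^0\|\le2/\mu$. So $(U+\Phi)(u^0)$ contains $\Phi(u^0)-\Phi(0)$, whose norm is at most $2/\mu$.

Move the origin to $u^0$, rescale by $\mu$, and apply (3.3) with $T=U-\mu I$ and $\xi=\mu^3$. This gives $u$ with $\|u-Bx_\mu\|\le\mu^2$. The point $c=S^{-1}(-B^\top\Phi(u))$ is within $\mu$ of $x_\mu$, and the proof ends as before. $\square$

## 4 Worst-Case Test Problems

We hide a long path in the maps $\Phi_i$. Each step of the path must be read off from many blocks, and each block stores too much information to be learned in advance.

The basic element is the homogenization of Andersen and Ye [2], which we extend to a globally Lipschitz map.

**Lemma 4.1.** *Let $d\ge2$, and let $G:\mathbb R^{d-1}\to\mathbb R^{d-1}$ be monotone and $2$-Lipschitz, with $\|G(0)\|\le1$. There is a monotone, $O_d(1)$-Lipschitz map $\Phi_G$ on $\mathbb R^d$ such that*

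$$\Phi_G(\tau z,\tau)=\tau\big(G(z),-\langle G(z),z\rangle\big)\qquad(\tau\ge0,\ \|z\|\le1).$$

*Each value $\Phi_G(u,\tau)$ depends on $G$ only through $G(u/\tau)$, and not at all if $\tau\le0$.*

*Proof.* Let $\Psi(\tau z,\tau)$ denote the right side, for $\tau>0$ and arbitrary $z$. If $x=\tau(z,1)$ and $g=\tau(v,-\langle v,z\rangle)$, and likewise with primes, then

$$\langle x-x',g-g'\rangle=\tau\tau'\langle z-z',v-v'\rangle. \tag{4.1}$$

Thus $\Psi$ is monotone. Let $\chi(z)$ be a smooth cutoff equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$. Extended by zero, $\chi\Psi$ is positively homogeneous and $O_d(1)$-Lipschitz.

Let $Z$ be the intersection of the unit ball with the polar of the cone $\{\|u\|\le\tau\}$, and put

$$Q(x)=\int_Z\max\{\langle a,x\rangle,0\}\,a\,da .$$

This map is monotone and Lipschitz, and it vanishes on that cone. Its Jacobian is the integral of $aa^\top$ over $\{a\in Z:\langle a,x\rangle>0\}$, which is continuous and positive definite outside the cone. By homogeneity and compactness, the Jacobian is uniformly positive definite where $x\ne0$ and $\|u\|\ge2\tau$.

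Hence, for a large constant $C$, the Jacobian of $\Phi_G=\chi\Psi+CQ$ has positive semidefinite symmetric part almost everywhere. A Lipschitz map with this property is monotone. $\square$

**Parameters.** Fix $d\ge2$ and a large power of two $m$, with $\delta_0=\log10/\log m<1/10$. Constants may now depend on $d$ and $m$. Let $M$ be a large power of two. Choose $M$ points $z_\theta\in\mathbb R^{d-1}$ of norm at most $1/2$ and at mutual distances greater than $6h$, where $h=c_dM^{-1/(d-1)}$ and $c_d>0$ is small.

Put $\kappa=M/h^2$, so that $M\asymp\kappa^\vartheta$. Let $r$ be the least integer with $m^r\ge\kappa$, and let $b$ be the least power of two with $b\ge3\log_2m^r$. Set

$$q=bm^r,\qquad\gamma=10^{-r}\asymp\kappa^{-\delta_0},\qquad N=2\Big\lfloor\frac{\gamma M}{20b}\Big\rfloor .$$

**Secret sharing.** We use Massey's scheme [13]. For large $m$ there is a binary linear code of length $m+1$ whose distance and dual distance both exceed $m/10+1$. Indeed, a random code of dimension $m/2$ contains a given nonzero word with probability at most $2^{-m/2}$, as does its dual, and there are at most $2^{0.48m}$ words to avoid.

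To share a bit, choose a random codeword with that bit as its first coordinate. The other $m$ coordinates are the shares. Any $m/10$ or fewer shares are independent of the bit, while sharings of different bits differ in more than $m/10$ places.

Now share each share again, independently, to depth $r$. Doing this for every bit of a $b$-bit secret gives $b$ trees with $q$ leaves in all. We record the leaves as signs $\pm1$. They have two properties.

**(S1)** The joint law of fewer than $\gamma m^r$ leaves does not depend on the secret.

**(S2)** Sharings of two secrets that differ in every bit differ in at least $\gamma q$ leaves.

Both follow by induction on $r$. For (S1), fewer than $m/10$ children of a root have $(m/10)^{r-1}$ or more selected leaves below them. The bits at these children are independent of the root, and the selected leaves below the other children reveal nothing.

**Instances.** Choose $M$ slopes $\theta$ in the field $\mathbb F_q$, and consider the $W=Mq$ lines $\{(j,\theta j+a):j\in\mathbb F_q\}$. Label them by distinct $b$-bit strings. We use $N$ copies of the plane $\mathbb F_q^2$, called layers.

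An *instance* $\omega$ consists of permutations $\pi_1,\dots,\pi_{N-1}$ of the lines and a sharing on every line of every layer, with one leaf at each point of the line. Its *path* starts at a fixed line $\ell_1$ and satisfies $\ell_{t+1}=\pi_t(\ell_t)$. In layer $t<N$, the secret on $\ell$ is $\pi_t(\ell)$. In layer $N$, the secret is $1\cdots1$ on $\ell_N$ and $0\cdots0$ on all other lines. A random instance has independent uniform permutations and independently generated sharings.

Let $\sigma_{t,p,\theta}$ be the sign at the point $p$ on the line of slope $\theta$ in layer $t$. Let $e$ be a unit vector in $\mathbb R^{d-1}$. Let $\chi_h$ be a $1/(2h)$-Lipschitz radial cutoff that equals $1$ for $\|z\|\le h$ and $0$ for $\|z\|\ge3h$. To each pair $(t,p)$ we assign a *hidden block*, with map $\Phi_G$ for

$$G(z)=z-2h\sum_\theta\sigma_{t,p,\theta}\,\chi_h(z-z_\theta)\,e .$$

The cutoffs have disjoint supports, so $G$ is a $1$-Lipschitz perturbation of the identity and Lemma 4.1 applies. An evaluation reveals at most one sign in each hidden block, and the query determines which one.

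We now prescribe a *planted value* $x^\omega$ for every block, and write $g^\omega=\Phi^\omega(x^\omega)$. If $\theta_t$ is the slope of $\ell_t$, put

$$x^\omega_{t,p}=q^{-1/2}(z_{\theta_t}+h\sigma_{t,p,\theta_t}e,\,1)\quad(p\in\ell_t),\qquad x^\omega_{t,p}=0\quad(p\notin\ell_t).$$

Define

$$\phi=\frac{4h^2\gamma}b,\qquad\phi_t=\phi-\frac{t-1}q,\qquad\lambda^2=\frac{\phi_{N+1}}{4b}.$$

Since $N/q\le\phi/2$, we have $\lambda^2\ge h^2\gamma/(2b^2)$. We add $b$ scalar *terminal blocks* $v_j$, each with the map $v\mapsto v+\frac12(|v|-\lambda)$. Their planted values are $\pm\lambda$, according to the bits of $\ell_N$.

Finally, we use *switches*. A switch has a weight $\alpha>0$ and two disjoint sets $E,E'$ of instances. It is a planar block with the fixed map $\Phi_G$, $G(z)=z$. Its planted value is $\sqrt\alpha(0,1)$ on $E$, $\sqrt\alpha(1,1)$ on $E'$, and zero otherwise.

**Lemma 4.2.** *One can add $O(Nb^2W^2)$ switches so that, for all instances $\omega$ and $\omega'$,*

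$$\langle x^\omega-x^{\omega'},g^\omega-g^{\omega'}\rangle=0,\qquad\|x^\omega\|^2+\|g^\omega\|^2=O(N). \tag{4.2}$$

*Proof.* Primes refer to $\omega'$, brackets denote indicators, and $\operatorname{Ham}$ is the Hamming distance.

By (4.1), a switch contributes $\alpha$ to the inner product if one of the instances lies in $E$ and the other in $E'$. Otherwise it contributes zero. For functions of $(\omega,\omega')$, write $P\succeq Q$ if $P-Q$ is a sum of such contributions. The *cost* of this sum is the maximum over $\omega$ of the total weight of the switches with $\omega\in E\cup E'$. The switches add at most four times their cost to $\|x^\omega\|^2+\|g^\omega\|^2$.

Let $U$ be any function of $\omega$, let $X$ be a bit, and let $Z$ be a string of at most $b$ bits. Then

$$[U=U',X\ne X'],\qquad[U=U',Z\ne Z'],\qquad[U=U',Z\ne Z',X\ne X'] \tag{4.3}$$

are all $\succeq0$, with costs at most $1$, $b$ and $b$. The first needs one switch for each value of $U$. For the second, split according to the first position $i$ where $Z$ and $Z'$ differ, and append the common prefix to $U$. For the third, also append $X\oplus Z_i$.

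Fix a layer $t$ and write $\ell=\ell_t$, $\theta=\theta_t$. Let $p_j$ be the point of $\ell$ with abscissa $j$, and let $\sigma_j$ be its sign. Lines with different slopes meet exactly once. By (4.1), the hidden blocks of this layer contribute

$$P_t=\frac1q\|z_\theta-z_{\theta'}\|^2-\frac{4h^2}q\sum_j[p_j=p_j',\ \sigma_j\ne\sigma_j']. \tag{4.4}$$

The terminal blocks contribute $P_*=4\lambda^2\operatorname{Ham}(\ell_N,\ell_N')$. We must show that $0\succeq P_*+\sum_tP_t$, at cost $O(N)$.

Put $\Delta_t=[\ell_t\ne\ell_t']$. For $t<N$ put $\Gamma_t=[\ell_t=\ell_t',\ \ell_{t+1}\ne\ell_{t+1}']$, and let $\Gamma_N=0$. Using (4.3) for $[\theta=\theta',\ell\ne\ell']$, and one switch for each pair of slopes, we obtain

$$\Delta_t\succeq\|z_\theta-z_{\theta'}\|^2\qquad\text{at cost at most }b+M. \tag{4.5}$$

Let $S_i$ be $[\ell=\ell']$ times the number of nodes of depth $i$ at which the two sharings on $\ell$ differ. By (4.3),

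$$\sum_j[p_j=p_j',\ \sigma_j\ne\sigma_j']-S_r=\sum_j[p_j=p_j',\ \ell\ne\ell',\ \sigma_j\ne\sigma_j']\succeq0,$$

at cost at most $qb$.

Consider a node of depth $i<r$ whose children form the string $Z\in\mathbb F_2^m$. The bit at the node is a linear function of $Z$. Hence the contribution of the node to $S_{i+1}-\frac m{10}S_i$ is $[\ell=\ell']$ times a function of $Z\oplus Z'$. This function vanishes at zero and, by the distance of the code, takes values in $[0,m]$.

For $y\ne0$, the indicator $[\ell=\ell',Z\oplus Z'=y]$ has the first form in (4.3). To see this, take $U=(\ell,\{Z,Z\oplus y\})$ and let $X$ be a coordinate of $Z$ at which $y$ equals $1$. Summing over the nodes gives $S_{i+1}\succeq\frac m{10}S_i$, at cost at most $bm^{i+1}2^m$. Telescoping gives $S_r/q\succeq\gamma S_0/b$, at cost at most $r2^m$.

For $t=N$ we have $S_0=0$. For $t<N$ we have $S_0=[\ell=\ell']\operatorname{Ham}(\ell_{t+1},\ell_{t+1}')$, so $S_0-\Gamma_t$ counts the differing bits after the first one. Thus $S_0\succeq\Gamma_t$ by (4.3), at cost at most $b^2$. Combining these relations with (4.4) and (4.5), we find

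$$-P_t\succeq\phi\,\Gamma_t-\Delta_t/q .$$

For $t<N$ we also have $\Gamma_t\succeq0$ and

$$\Delta_t+\Gamma_t-\Delta_{t+1}=[\ell_{t+1}=\ell_{t+1}',\ \ell_t\ne\ell_t']\succeq0 .$$

Hence $-P_t\succeq\phi_{t+1}\Delta_{t+1}-\phi_t\Delta_t$ for $t<N$. Since $\Delta_1=0$, summation over all layers gives

$$-\sum_{t=1}^NP_t\succeq\phi_{N+1}\Delta_N=4\lambda^2b\,\Delta_N\succeq P_* .$$

The last relation holds because $b\Delta_N-\operatorname{Ham}(\ell_N,\ell'_N)$ is the sum over $j$ of $[\text{bit }j\text{ agrees},\ \ell_N\ne\ell_N']$.

The cost per layer is $O\big((b+M)/q+h^2(b^2+r2^m)\big)=O(1)$. Counting the values of the functions $U$ used above gives $O(b^2W^2)$ switches per layer. $\square$

**The coupling.** Double the number of variables, letting $\Phi^\omega$ vanish on the new scalar blocks. Put $w^\omega=(x^\omega,g^\omega)$ and $Y(x,g)=(g,0)$, so that $\Phi^\omega(w^\omega)=Yw^\omega$. Let $\Pi$ be the orthogonal projector onto the span of the differences $w^\omega-w^{\omega'}$.

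By (4.2) and polarization, $\Pi Y\Pi$ is skew-symmetric. Therefore

$$A=\Pi Y^\top(I-\Pi)-Y\Pi$$

is skew-symmetric, has norm at most $2$, and equals $-Y$ on the range of $\Pi$. Fix one of the points $w^\omega$ as the initial point $w^0$, and define

$$H(w)=A(w-w^0)-Yw^0,\qquad F^\omega=H+\Phi^\omega .$$

The map $H$ does not depend on the instance. It equals $-Y$ on the affine hull of the planted points, so $F^\omega(w^\omega)=0$ for every $\omega$. The dimension is $n_0=O(Nb^2W^2)$, and we may take $L=O_d(1)$. Let $D=O(\sqrt N)$, $D\ge1$, bound the diameter of the set of planted points.

We use two families of problems.

**Problem 1.** Take $\Omega=\mathbb R^{n_0}$, $\epsilon=\lambda^2/(4D)$, and the mapping $F^\omega(w)+\mu(w-w^0)$ with $\mu=\epsilon/D$. The added term belongs to the known part.

**Problem 2.** Take $\Omega=\operatorname{conv}\{w^{\omega'}\}$, the hull being over all instances, $\epsilon=h\gamma/(4b^2)$, and the mapping $F^\omega$.

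Both satisfy (Ai) and (Aii). For Problem 1, the distance bound follows as in the proof of Theorem 3.4.

**Lemma 4.3.** *For large $M$, in both problems, the signs of the terminal coordinates of any $\epsilon$-solution spell $\ell_N$.*

*Proof.* Let $w$ be an $\epsilon$-solution with terminal part $v$. The terminal maps are $\frac12$-strongly monotone. In Problem 1, therefore,

$$\tfrac12\|v-v^\omega\|^2\le\langle F^\omega(w),w-w^\omega\rangle\le2\epsilon\|w-w^\omega\|-\mu\|w-w^\omega\|^2\le\epsilon D=\lambda^2/4 .$$

So $v$ and $v^\omega$ have the same signs.

In Problem 2, write $w=(\bar x,\bar g)$ as the mean of $w^{\omega'}$ under a probability measure $\mathsf P$. The blocks of the residual are $\Phi_i^\omega(\bar x_i)-\bar g_i$. In the $j$th terminal block, this has absolute value $(\lambda-|v_j|)/2\le\epsilon$. Thus bit $j$ of $\ell_N'$ disagrees with the sign of $v_j$ with probability at most $\epsilon/\lambda\le1/(2b)$. It follows that the signs of $v$ spell a line $\ell$ with $\tau=\mathsf P(\ell_N'=\ell)\ge1/2$.

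Suppose $\ell\ne\ell_N$, and let $\theta$ be the slope of $\ell$. For $p\in\ell$ in layer $N$, let $\sigma_p$ be the true sign on $\ell$, and let $\bar\sigma_p$ be the mean of $\sigma_p'$ given $\ell_N'=\ell$. Put $\tau_p=\mathsf P(p\in\ell_N',\ \ell'_N\ne\ell)$. Distinct lines meet at most once, so $\sum_{p\in\ell}\tau_p\le1$.

Up to errors $O(q^{-1/2}\tau_p)$, the block $\bar x_{N,p}$ equals $\tau q^{-1/2}(z_\theta+h\bar\sigma_pe,1)$, and the first $d-1$ coordinates of $\bar g_{N,p}$ equal $\tau q^{-1/2}(z_\theta-h\bar\sigma_pe)$. The corresponding coordinates of the residual are therefore

$$2\tau hq^{-1/2}(\bar\sigma_p-\sigma_p)e+O(q^{-1/2}\tau_p).$$

The true secret on $\ell$ is $0\cdots0$, whereas it is $1\cdots1$ in every instance with $\ell_N'=\ell$. By (S2), $\sum_p|\bar\sigma_p-\sigma_p|\ge2\gamma q$. The Cauchy–Schwarz inequality now gives

$$\|F^\omega(w)\|\ge2h\gamma-O(q^{-1/2}).$$

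Since $\vartheta\ge1/3$ and $\delta_0<1/10$, we have $q^{-1/2}\le h/\sqrt M=o(h\gamma)$. This contradicts $\|F^\omega(w)\|\le\epsilon$. $\square$

The next lemma is a parallel pointer-chasing argument; compare [16].

**Lemma 4.4.** *On a random instance, a randomized method with fewer than $N/2$ evaluations identifies $\ell_N$ with probability at most $3/19$.*

*Proof.* Each evaluation can be simulated by one round that reveals at most $q^2$ signs per layer. Use one further round to reveal all signs on the guessed line of layer $N$. There are then at most $N/2$ rounds.

Call a line *open* once at least $\gamma m^r$ of its signs have been requested, and at that moment reveal its whole sharing. In each layer, the number of lines ever opened is at most

$$\frac{q^2N}{2\gamma m^r}\le\frac W{20}.$$

By (S1), the signs on an unopened line can be generated without consulting its secret.

We may replace the secret on $\ell_N$ by $0\cdots0$. Indeed, by (S1) the two experiments can be coupled to agree until $\ell_N$ opens. In the modified experiment, given the history, the permutations are independent and uniform subject to their revealed values.

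Call layer $t$ *early* if $\ell_t$ opens in a round at whose start some $\ell_s$ with $s<t$ is unopened. Consider the start of such a round and any specified line in layer $t$. Follow the revealed permutation values backwards from this line.

If we reach layer 1, the line is not $\ell_t$, because the true path is not fully revealed up to layer $t$. Otherwise we stop at a line in some layer $s+1$. Its preimage is uniform among at least $19W/20$ lines and is independent of $\ell_s$. In either case, the specified line equals $\ell_t$ with conditional probability at most $20/(19W)$. Summing over the lines opened shows that each layer is early with probability at most $1/19$.

If $\ell_N$ opens and layer $N$ is not early, then all $N$ lines of the path have opened. Those in layers that are not early open in distinct rounds, so at least $N/2$ layers are early. By Markov's inequality, this has probability at most $2/19$. Hence $\ell_N$ opens with probability at most $3/19$. $\square$

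**Theorem 4.5.** *Fix $d\ge2$ and $\delta>0$. Let $K$ be sufficiently large and let $n\ge K^{12}$. In each case below, there are a block partition, an affine monotone $H$ and an initial point with the following property. Every randomized method that finds an $\epsilon$-solution with probability at least $1/2$, for all $\Phi$ satisfying (Ai) and (Aii), needs in the worst case*

*(a) at least $K^{\vartheta-\delta}$ evaluations, for $\Omega=\mathbb R^n$;*

*(b) at least $K^{2\vartheta-\delta}$ evaluations, for a suitable known polytope $\Omega$.*

*Proof.* By Lemmas 4.3 and 4.4, both problems need at least $N/2$ evaluations, and $N/2\ge\kappa^{\vartheta-2\delta_0}$ for large $M$. Problems 1 and 2 satisfy, respectively,

$$\frac{LD}\epsilon=O\Big(\frac N{\lambda^2}\Big)=O(b\kappa),\qquad\Big(\frac{LD}\epsilon\Big)^2=O\Big(\frac{Nb^4}{h^2\gamma^2}\Big)=O\Big(\frac{b^3\kappa}\gamma\Big).$$

For large $M$, both quantities are at most $\kappa^{1+2\delta_0}$, and $n_0\le\kappa^6$.

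Take the largest $M$ with $\kappa^{1+2\delta_0}\le K$ in case (a), and with $\kappa^{1+2\delta_0}\le K^2$ in case (b). Decrease the tolerance until $LD/\epsilon=K$, which can only make the problem harder. Then rescale to the prescribed $L$ and $D$, and pad with zero blocks to dimension $n$. The claims follow on choosing $m$ so large that $\delta_0$ is small in terms of $\delta$. $\square$

The matrix $A$ may be dense. At a loss in the exponent, it can be made sparse.

**Corollary 4.6.** *Let $d=2$ and $\Omega=\mathbb R^n$, with $K$ sufficiently large and $n\ge K$. In the sense of Theorem 4.5, at least $K^{1/22}$ evaluations are needed for some affine monotone $H$ whose matrix has at most four nonzero entries in each row and column.*

*Proof.* Replace each coordinate $w_i$ by copies $w_{i0},\dots,w_{in_0}$. Let $\Phi^\omega$ and the constant term of $H$ act on the variables $w_{i0}$. For $j\ge1$, set

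$$(\tilde Aw)_{ij}=A_{ij}w_{ji},\qquad(Cw)_{ij}=w_{ij}-w_{i,j-1},$$

and let $(\tilde Aw)_{i0}=0$. Introduce multipliers $y_{ij}$, and replace $A$ by the map $(w,y)\mapsto(\tilde Aw+C^\top y,-Cw)$. This map is skew-symmetric, has norm at most $4$, and has at most three nonzero entries per row.

Each planted point extends to a zero, with $w_{ij}=w_i^\omega$ and $y_{ij}=-\sum_{l\ge j}A_{il}w_l^\omega$. The bound $D$ grows by a factor $O(n_0)$.

Now form Problem 1, which adds one diagonal entry per row. Lemmas 4.3 and 4.4 apply unchanged. For $d=2$ we have $n_0\le\kappa^{3+o(1)}$. So both the new dimension and the new ratio $LD/\epsilon=O(n_0^2b\kappa)$ are at most $\kappa^{7+o(1)}$, while $N/2\ge\kappa^{1/3-2\delta_0}$. Taking $\delta_0$ small and adjusting the parameters as in Theorem 4.5 completes the proof. $\square$

## 5 Conclusions

We have determined the worst-case evaluation exponents for Lipschitz monotone equations with a known monotone coupling and unknown monotone blocks of fixed dimension $d$. In the range $K^{12}\le n\le\exp(K^{o(1)})$, the optimal number of evaluations is $K^{(d-1)/(d+1)+o(1)}$ without constraints and $K^{2(d-1)/(d+1)+o(1)}$ with general convex constraints. Randomization improves neither exponent.

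The method saves evaluations at the price of storing them and solving convex programs, and we make no claim about its running time. We have not determined the sharp exponents when the coupling is required to be sparse, or when $\Omega$ is the nonnegative orthant.
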